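# Minimum distance and BER evaluation for linear ISI channels are NP-hard in the channel memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bit error rate (BER) of the Viterbi detector on a channel with inter-symbol interference (ISI) or Gauss-Markov noise is normally predicted from a state diagram. The diagram is exponentially large in the memory $L$, although the filter that creates the memory has only $L+1$ coefficients. No method polynomial in $L$ is known, even for the minimum distance of a linear ISI channel in white noise.

We prove that no such method exists unless P = NP. For binary input, and for every fixed PAM alphabet, it is NP-hard to distinguish channels that attain the matched filter bound from channels whose squared minimum distance is smaller by a factor $L^{\epsilon}$, for a constant $\epsilon>0$. The reduction is deterministic. We then consider binary input and Gauss-Markov noise with a stable, data independent autoregressive filter of order $L$. Here it is NP-hard to approximate the logarithm of the BER within a small power of $L$, or the SNR needed for a given BER within any fixed number of decibels. This holds for every fixed linear target without spectral nulls and every fixed table of positive data dependent variances. The results are worst-case statements, and the hard instances have long memories and very small error rates.

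## I. Introduction

Read channels in data storage operate at error rates that are too low to simulate, so their designers depend on analytical predictions. Forney [1] showed that the high SNR performance of maximum likelihood (ML) sequence detection on a linear ISI channel is governed by a minimum distance. He bounded the BER by a sum over the paths of an error state diagram, which has $3^L$ states for binary input and memory $L$. Kavčić and Moura [2] extended the Viterbi detector to data dependent Gauss-Markov noise and estimated its BER by listing error events.

Kumar, Ramamoorthy and Salapaka [3], [4] studied the subclass in which the autoregressive filter does not depend on the data. They summed over all error events with Biglieri's pairwise state diagram [5]. For ISI length $I$ and noise memory $L$, this product trellis has $4^{L+I}$ states. They asked whether the structure of the channel could be used to make the evaluation cheaper. For fixed $I$ the channel has only $O(L)$ parameters, so one could hope for a method that is polynomial in $L$.

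For the minimum distance this is an old question. Ungerboeck [6] gave a simple sufficient condition for a channel to attain the matched filter bound, and search procedures are available for short channels [7], [8]. Verdú [9] proved in 1989 that computing the minimum distance is NP-hard for multiuser signals, whose correlation matrix is unstructured. He raised the single-user case, where the matrix is Toeplitz, as a conjecture. The obstacle is shift invariance. A reduction cannot give different positions different roles, and it must control all combinations of shifted copies of the sequences it intends to use.

Hardness is known for several related problems, including the minimum distance of linear codes [10] and ML detection in two dimensions [11]. It has recently been proved for shortest vectors in cyclic and ideal lattices [12]–[14]. In those lattice problems the input is an ideal, and membership in it is a hard constraint. An ISI channel imposes no such constraint: every sequence over the error alphabet competes, and only the spectrum can be chosen.

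*Main Contributions:* We show that the minimum distance of a linear ISI channel with a fixed PAM alphabet is NP-hard to approximate within a small power of its memory (Theorem 1). For binary input and linear targets without spectral nulls, we deduce the same for the logarithm of the BER in the channel class of [3], and for its flowgraph bound (Theorem 2). Thus, unless P = NP, no method polynomial in $L$ can replace the product trellis, even with an error of any fixed number of decibels.

The main step is to construct a spectrum that enforces divisibility. We concentrate the spectrum near the zeros of a polynomial $F$, and prove that every integer sequence of low output energy is an exact multiple of $F$. The alphabet bound on such multiples then encodes satisfiability.

Section II gives the model and states the two theorems. Section III proves the result on the minimum distance, and Section IV proves the result on the BER. Section V discusses limitations and open problems. Two analytic lemmas are proved in the Appendix.

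## II. Channel model and detector

We identify a finitely supported sequence with the Laurent polynomial $u(D)=\sum_t u_tD^t$, and with its values on the unit circle $D=\exp(i\omega)$. Polynomials may have negative exponents, and $u^*(D)=u(D^{-1})$. A polynomial is *ternary* if its coefficients lie in $\{0,\pm1\}$.

For a function $f$ on the circle, $\int f$ is its average and $[f]_t$ is its $t$-th Fourier coefficient. The symbols $\|f\|$, $\|f\|_1$ and $\|f\|_\infty$ denote the $\ell_2$, $\ell_1$ and $\ell_\infty$ norms **of the coefficients**. The extreme values on the circle are written $\max|f|$ and $\min|f|$.

### A. Channel Model

The bits $a_0,\dots,a_{N-1}$ are independent and uniform on $\{0,1\}$, and $a_k=0$ for all other $k$. For $0\le k<N+L+I$ the receiver observes

$$z_k=c\sum_{j=0}^{I}y_ja_{k-j}+n_k,\qquad n_k=\sum_{j=1}^{L}b_jn_{k-j}+\sigma(a_{k-I}^k)\,w_k. \tag{1}$$

Here $y(D)$ is the target, $c>0$ is the amplitude, and $\sigma$ is a positive function of $a_{k-I}^k=(a_{k-I},\dots,a_k)$. The $w_k$ are independent standard Gaussian variables, and $n_k=0$ for $k<0$. For a given channel the SNR is proportional to $c^2$.

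Put $h(D)=1-\sum_j b_jD^j$. The autoregressive filter is *stable* if $h$ has no zero in the closed unit disc.

### B. Viterbi Detector

Filtering the observations by $h$ is invertible. Given the data, it produces the independent Gaussian samples

$$c\,[hya]_k+\sigma(a_{k-I}^k)\,w_k. \tag{2}$$

The $k$-th branch metric therefore depends on the data only through $a_{k-L-I}^k$. If $y=1$ and $\sigma$ is constant, (2) is the classical ISI channel with response $h$ and white noise.

Let $f_a$ be the density of (2). For two inputs with difference $e=a-\hat a$, the Bhattacharyya coefficient of $f_a$ and $f_{\hat a}$ is

$$\mathcal B(a,\hat a)=\prod_k\sqrt{\frac{2\sigma_k\hat\sigma_k}{\sigma_k^2+\hat\sigma_k^2}}\;\exp\left(-\frac{c^2[hye]_k^2}{4(\sigma_k^2+\hat\sigma_k^2)}\right), \tag{3}$$

where $\sigma_k=\sigma(a_{k-I}^k)$ and $\hat\sigma_k=\sigma(\hat a_{k-I}^k)$. It bounds the probability under $f_a$ that $f_{\hat a}\ge f_a$.

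Call a nonempty set of bit positions a *cluster* if its consecutive elements are at most $L+I$ apart. The errors of the ML sequence split into maximal clusters, and the log-likelihood ratio is additive over them. By optimality, flipping any one of these clusters in $a$ does not decrease the likelihood. Hence the BER satisfies

$$P_b\le P_U:=\frac1N\sum_{t=0}^{N-1}\mathbb E_a\sum_{\text{clusters }\mathcal C\ni t}\mathcal B(a,a^{\mathcal C}), \tag{4}$$

where $a^{\mathcal C}$ is $a$ with the bits in $\mathcal C$ flipped. This is the path sum on the product trellis, with Gallager parameter $1/2$ on every branch.

### C. Statement of Results

For PAM with $R+1$ equally spaced levels, an *error sequence* is a nonzero integer polynomial $e$ with $\|e\|_\infty\le R$. Binary input corresponds to $R=1$. For an ISI response $h$, define

$$d^2(e)=\frac{\|he\|^2}{\|h\|^2},\qquad d_{\min}^2=\inf_e d^2(e).$$

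These quantities do not change when $h$ is scaled. A single error has $d^2=1$, and the channel *attains the matched filter bound* if $d_{\min}^2=1$.

**Theorem 1.** *Fix an integer $R\ge1$. There are a constant $\epsilon\in(0,1)$ and a deterministic polynomial-time algorithm that maps each 3-CNF formula to a response $h(D)=\sum_{t=0}^Lh_tD^t$ with the following properties. The taps are polynomially bounded integers, $h$ has no zero in the closed unit disc, and $\max|h|^2\le L\min|h|^2$. Moreover:*

1. *If the formula is unsatisfiable, then $d_{\min}^2=1$, and only the single errors $\pm D^t$ attain it.*
2. *If the formula is satisfiable, then $d^2(e)\le L^{-\epsilon}$ for some error sequence $e$ of length at most $L$.*

Since the sequence in part 2 has length at most $L$, the theorem also covers the finite problem of minimizing a positive definite $L\times L$ Toeplitz form over nonzero ternary vectors.

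**Theorem 2.** *Fix $I$, a target $y$ with no zero on the unit circle, and a positive table $\sigma$. There are a constant $\epsilon'>0$ and a deterministic polynomial-time algorithm that maps each 3-CNF formula to a stable rational filter $(b_1,\dots,b_L)$ and a rational $c_0>0$. For every $N\ge2L$, the channel (1) satisfies:*

1. *If the formula is unsatisfiable, then $P_b\le P_U\le\exp(-L^2)$ for all $c\ge c_0$.*
2. *If the formula is satisfiable, then $P_U\ge P_b\ge\exp(-L^{2-\epsilon'})$ whenever $c^2\le L^{\epsilon'}c_0^2$.*

For example, Theorem 2 applies to the target $2+D$ and the variances $1,2,3,4$ simulated in [3].

## III. Hardness of the minimum distance

Let the formula have $m$ clauses. By repeating clauses we may assume that $m$ exceeds any required constant. All $O(\cdot)$ and $o(\cdot)$ terms refer to $m\to\infty$, and are uniform over formulas and sequences.

### A. From Formulas to Ternary Multiples

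The first step places a graph in the difference set of a sparse set of integers. Codenotti, Gerace and Vigna [15] used this device for cliques in circulant graphs.

**Lemma 1.** *One can construct in polynomial time nonzero integer polynomials $A_1,\dots,A_r$, with polynomially bounded exponents and coefficients, such that:*

(a) *If the formula is satisfiable, there is a sum $g$ of $m$ distinct monomials, with polynomially bounded nonnegative exponents, for which all $A_jg$ and $A_j^*g$ are ternary.*

(b) *If all $A_jg$ are ternary for some nonzero integer polynomial $g$, then the formula is satisfiable.*

*Proof.* Choose $3m$ integers in $[0,\ell]$ whose sums of three, with repetitions allowed, are distinct up to order. A greedy choice gives $\ell=O(m^5)$. Put $H=4m\ell$. Assign one of the integers to each literal occurrence, and add $jH$ if the occurrence lies in clause $j\in\{0,\dots,m-1\}$. Call the resulting integers *vertices*. Reduction modulo $H$ shows that vertices satisfy

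$$p_1+p_2+p_3=q_1+q_2+q_3\ \Longrightarrow\ \{p_1,p_2,p_3\}=\{q_1,q_2,q_3\}\text{ as multisets}. \tag{5}$$

Two vertices are *compatible* if they lie in different clauses and their literals are not complementary. A compatible pair $(p,q)$ is an *arc* if the clause of $q$ follows that of $p$ modulo $m$. Let $\Delta$ be the set of differences $q-p$ of compatible pairs, and $\Gamma$ the set of differences of arcs. Take

$$A_1=2-\sum_{d\in\Gamma}D^d,$$

followed by all binomials $1+D^d$ and $1-D^d$ with $1\le d\le m^2H$ and $d\notin\Delta$.

(a) Select a true literal in each clause, and let $g=\sum_xD^x$ over the selected vertices. Differences of distinct selected vertices lie in $\Delta$. So the binomials and their reversals give ternary products.

Suppose that $x+(q-p)=x'+(q'-p')$ for selected vertices $x\ne x'$ and arcs $(p,q)$, $(p',q')$. By (5), $\{x,q,p'\}=\{x',q',p\}$. Either $x=p$, which forces $x'=p'$ and $q=q'$, or $x=q'$, which forces $x'=q$ and $p=p'$. In both cases $x$ and $x'$ lie in the same clause, a contradiction.

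It follows that $g\sum_{d\in\Gamma}D^{d}$ and $g\sum_{d\in\Gamma}D^{-d}$ have coefficients in $\{0,1\}$. Both equal $1$ on the support of $g$, because each selected vertex has a selected predecessor and successor. Hence $A_1g$ and $A_1^*g$ are ternary.

(b) If $g_t\neq0$, the inequality $|2g_t-\sum_{d\in\Gamma}g_{t-d}|\le1$ gives some $d\in\Gamma$ with $g_{t-d}\ne0$. Iterating gives a chain of $m$ support points, all within distance $m^2H$ of each other. Modulo $mH$, a sum of $l$ elements of $\Gamma$ is within $m\ell<H$ of $lH$. It is therefore nonzero for $1\le l<m$, and the $m$ points are distinct.

The binomials give $|g_t|+|g_{t-d}|\le1$ for $1\le d\le m^2H$ with $d\notin\Delta$. So all differences of the $m$ points lie in $\Delta$.

Subtract one point from the other $m-1$. The results have the form $q-p$ for $m-1$ distinct compatible pairs $(p,q)$. For any two of these pairs, $(q-p)-(q'-p')=x-x'$ with $x,x'$ compatible. By (5), $\{q,p',x'\}=\{p,q',x\}$. If $q\ne q'$, then $p=p'$ and $(q,q')=(x,x')$. If $q=q'$, then $(p',p)=(x,x')$.

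Thus any two pairs agree in one coordinate and are compatible in the other. Distinct ordered pairs that pairwise agree in a coordinate must all agree in the same coordinate. We obtain $m$ pairwise compatible vertices, and hence a satisfying assignment. ∎

### B. One Polynomial and a Gap

Put $T=50m^2$. We combine the constraints by placing repeated copies of them along a parabola.

**Lemma 2.** *One can construct in polynomial time an integer $\delta$ and an integer polynomial $A$ supported in $[0,\delta]$, with $\delta$ and $\|A\|_1$ polynomially bounded, such that:*

(a) *If the formula is satisfiable, the polynomial $g$ of Lemma 1(a) is supported in $[0,\delta]$, and $Ag$ and $A^*g$ are ternary.*

(b) *If $Ag$ is ternary for some nonzero integer polynomial $g$ with at most $T$ terms, then the formula is satisfiable.*

*Proof.* Extend $A_j$ periodically in $j$, and set

$$\mathbf A(x_1,x_2,x_3)=\sum_{j=1}^{rT}A_j(x_1)\,x_2^{\,j}x_3^{\,j^2}.$$

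Let $\rho\ge mH$ bound the coordinates of all differences of exponent vectors of $\mathbf A$, and put $K=3T\rho$. Define $A(D)=\mathbf A(D,D^K,D^{K^2})$. A final shift makes its exponents nonnegative without affecting either claim, and we take $\delta$ to be the larger of its degree and $mH$.

In (a), the products of $g$ with the $rT$ blocks of $A$ have disjoint supports. The same holds for $A^*$, so Lemma 1(a) applies.

For (b), we first lift $g$ to three variables. Join two support points of $g$ if the corresponding translates of the support of $A$ meet. Different components give products with disjoint supports, so we may assume that the support of $g$ is connected. We may also assume that it contains $0$.

Following a spanning tree, write each support point as $t_1+Kt_2+K^2t_3$ with $|t_i|\le(T-1)\rho$. This defines a polynomial $\mathbf g(x_1,x_2,x_3)$ that specializes to $g$. The exponent vectors of $\mathbf{Ag}$ differ by less than $K$ in each coordinate, so the specialization merges none of them. Therefore $\mathbf{Ag}$ is ternary.

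Write $\mathbf g=\sum g_{pq}(x_1)x_2^px_3^q$, with at most $T$ nonzero summands. For real $\theta$, order the pairs $(p,q)$ by the value of $q-2\theta p$. Take $\theta=j+1/\sqrt5$, where $1\le j\le rT$. There are no ties, and the lowest pair occurring in $\mathbf A$ is $(j,j^2)$. If $(p,q)$ is the lowest pair occurring in $\mathbf g$, then $A_jg_{pq}$ is the lowest coefficient of $\mathbf{Ag}$, and so it is ternary.

Each pair occurring in $\mathbf g$ is lowest on an interval of values of $\theta$. There are $rT$ indices $j$ and at most $T$ pairs, so one pair is lowest for $r$ consecutive indices. Its coefficient $g_{pq}$ satisfies the hypothesis of Lemma 1(b). ∎

### C. A Spectrum Near the Zeros of a Polynomial

Next we add many widely spaced unit coefficients to $A$. They will force a sequence of low energy to contain whole copies of the resulting polynomial. Put

$$\beta=2R\|A\|_1,\qquad \kappa=(2\beta\delta T)^{100},\qquad \Lambda=\kappa^{105}.$$

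These numbers are polynomial in $m$, and $\beta,\delta,T\le\kappa^{0.01}$. For integers $s_1,\dots,s_{\kappa/2}$ in $[\Lambda,2\Lambda]$, define

$$B=R\,(D^{-3\Lambda}A+D^{3\Lambda}A^*),\qquad P=\sum_{j=1}^{\kappa/2}(D^{s_j}+D^{-s_j}),\qquad F=B+P.$$

Then $F=F^*$, so $F$ is real and even on the circle. Also $\|B\|_1=\beta$, $\max|F|\le2\kappa$ and $\|F\|^2\le\kappa+\beta^2$.

**Lemma 3.** *The $s_j$ can be chosen in deterministic polynomial time so that:*

(a) *They are more than $\delta$ apart, and $\sum_j\nu_js_j\ne0$ for every integer vector $\nu$ with $0<\sum_j|\nu_j|\le8$.*

(b) *There are an explicit even function $S$ on the circle and a number $v=(1+o(1))/\kappa$ such that*

$$0\le S\le\kappa^8,\qquad F^2S\le\kappa^{-6}, \tag{6}$$

$$S=1-\frac v2(F^2-\kappa)+G,\qquad \|G\|_\infty\le\kappa^{-1.4}. \tag{7}$$

The function $S$ is a narrow Fejér kernel evaluated at $F$. The proof is in Appendix A. We fix these $s_j$ from now on.

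**Lemma 4.** *If the formula is satisfiable, there is an integer polynomial $g$ with $\|g\|^2=m$ such that $Fg$ is an error sequence of length at most $7\Lambda$ and $\|Fg\|^2\le2m\kappa$. Conversely, if $Fg$ is an error sequence for some integer polynomial $g$ with at most $T$ terms, then the formula is satisfiable.*

*Proof.* Take $g$ from Lemma 2(a). The polynomials $D^{\pm s_j}g$ and the two blocks of $Bg$ have disjoint supports in $[-3\Lambda,3\Lambda+\delta]$. Hence $\|Fg\|_\infty\le R$ and $\|Fg\|^2\le m(\kappa+\beta^2)\le2m\kappa$.

For the converse, shift $g$ so that its lowest exponent is $0$. Let $g'$ consist of the terms before the first gap larger than $\delta$, or of all terms if there is no such gap. Its degree $t$ is at most $T\delta$, so $t+\delta<\Lambda$. At exponents up to $-3\Lambda+t+\delta$, the polynomial $Fg$ therefore coincides with $RD^{-3\Lambda}Ag'$. So $Ag'$ is ternary, and Lemma 2(b) applies. ∎

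### D. Sequences of Small Energy

Define

$$Q(u)=\int|u|^2S,\qquad W=T\kappa/10.$$

Note that $\kappa\le W\le\kappa^{1.01}$. By (6), multiples of $F$ have almost no energy:

$$Q(Fg)\le\kappa^{-6}\|g\|^2. \tag{8}$$

The next lemma is the converse that we need.

**Lemma 5.** *Let $u$ be an integer polynomial with $\|u\|^2\le W$ and $\|Fu\|_\infty\le0.6\kappa$. Then*

$$Q(u)\ge(0.4-o(1))\|u\|^2.$$

*If $\|u\|^2\le2$, then $Q(u)=(1+o(1))\|u\|^2$.*

*Proof.* Let $\mathcal U$ be the support of $u$. Then $|\mathcal U|\le W$ and $\|u\|_1^2\le W\|u\|^2$.

Let $\mathcal P=\{\pm s_j\}$, and call $x+\mathcal P$ the *star* with centre $x\in\mathbb Z$. For $t\ne t'$, the number of stars containing both points is $[P^2]_{t-t'}$. By Lemma 3(a), this number is $1$ if $t-t'=2s$ for some $s\in\mathcal P$, and is $0$ or $2$ otherwise. In the same way, two distinct stars share at most two points.

Since $[P^2]_0=\kappa$, we have

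$$\|Pu\|^2\le\kappa\|u\|^2+2\|u\|_1^2\le3W\|u\|^2.$$

Insert $F^2=P^2+2PB+B^2$ in (7). The terms containing $B$ contribute at most $v(\beta\sqrt{3W}+\beta^2)\|u\|^2$ in absolute value to $Q(u)$. The term $G$ contributes at most $\kappa^{-1.4}W\|u\|^2$. Both are $o(1)\|u\|^2$, so

$$Q(u)=(1+o(1))\|u\|^2-v\Sigma,\qquad \Sigma=\frac12\sum_{t\ne t'}[P^2]_{t-t'}\,u_tu_{t'}. \tag{9}$$

This proves the last assertion. It remains to show that $\Sigma\le(0.6+o(1))\kappa\|u\|^2$.

For a graph on $\mathcal U$ with adjacency matrix $Y$, call $u^{\mathsf T}Yu$ its *contribution*. If any two distinct vertices have at most $\mu$ common neighbours, the row sums of $Y^2$ are at most $W(\mu+1)$. In that case

$$|u^{\mathsf T}Yu|\le\sqrt{W(\mu+1)}\,\|u\|^2. \tag{10}$$

Let $\mathcal G$ join two points of $\mathcal U$ when they lie in a common star. Let $\mathcal G_0$ join them when their difference is $2s$ for some $s\in\mathcal P$. Then $\Sigma$ is the contribution of $\mathcal G$ minus half that of $\mathcal G_0$. For $\mathcal G_0$, (10) holds with $\mu=2$ and gives $o(\kappa)\|u\|^2$.

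Call a star *heavy* if it contains more than $W^{2/3}$ points of $\mathcal U$. Any $l$ heavy stars cover at least $lW^{2/3}-l^2$ points of $\mathcal U$. This exceeds $W$ for $l=\lceil2W^{1/3}\rceil$, so there are $O(W^{1/3})$ heavy stars. The set $\mathcal X$ of points of $\mathcal U$ that lie in two or more heavy stars therefore has size $O(W^{2/3})$. We divide the edges of $\mathcal G$ into three classes.

*Edges meeting $\mathcal X$.* Their contribution is at most

$$2\|u\|_1\sum_{t\in\mathcal X}|u_t|\le2\sqrt{W|\mathcal X|}\,\|u\|^2=O(W^{5/6})\|u\|^2.$$

*Other edges that lie in no heavy star.* Let $t'$ be a common neighbour of $t\ne t''$ in this graph. Write $t-t'=p_1+p_2$ and $t'-t''=p_3+p_4$ with $p_i\in\mathcal P$. Here $p_1\ne-p_2$ and $p_3\ne-p_4$.

If no two of the $p_i$ are opposite, Lemma 3(a) shows that $t-t''$ determines their multiset. This leaves at most six choices of $t'$. Otherwise we may assume that $p_2=-p_3$. Then $t,t',t''$ all lie in the star with centre $t'+p_2$. This star is not heavy, and at most two stars contain both $t$ and $t''$.

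Hence (10) applies with $\mu=6+2W^{2/3}$, and the contribution is $O(W^{5/6})\|u\|^2$.

*The remaining edges.* For each heavy star $x+\mathcal P$, let $\mathcal U_x$ be its intersection with $\mathcal U\setminus\mathcal X$. These sets are disjoint, and the remaining edges form complete graphs on them. Their contribution is at most $\sum_xM_x^2$, where $M_x=\sum_{t\in\mathcal U_x}u_t$.

The sum of $u$ over the whole star is $[Pu]_x=[Fu]_x-[Bu]_x$. Thus

$$|M_x|\le0.6\kappa+\beta\sqrt W+\sqrt{|\mathcal X|W}=(0.6+o(1))\kappa.$$

Because $u$ has integer coefficients, we also have $|M_x|\le\sum_{t\in\mathcal U_x}u_t^2$. Multiplying the two bounds and summing over $x$ gives

$$\sum_xM_x^2\le(0.6+o(1))\kappa\|u\|^2.$$

Since $W^{5/6}=o(\kappa)$, the required bound on $\Sigma$ follows. ∎

### E. Proof of Theorem 1

A small flat part of the spectrum will take care of sequences with $\|u\|^2>W$. Put

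$$\eta=2/W,\qquad \mathcal E(u)=\int|u|^2(S+\eta)=Q(u)+\eta\|u\|^2.$$

By (9), $Q(1)$ and $\mathcal E(1)$ are both $1+o(1)$.

**Lemma 6.** *One can compute in polynomial time a rational polynomial $h=\sum_{t=0}^Lh_tD^t$, of polynomially bounded degree $L\ge7\Lambda$ and with no zero in the closed unit disc, such that on the circle*

$$1-\kappa^{-2}\le\frac{|h|^2}{S+\eta}\le1+\kappa^{-2}. \tag{11}$$

*Its coefficients and their common denominator are polynomially bounded.*

The proof is in Appendix B. The algorithm outputs $h$ multiplied by the common denominator. By (6) and (11), $\max|h|^2/\min|h|^2\le3\kappa^{10}\le L$.

*Satisfiable formulas.* Take $e=Fg$ from Lemma 4. Its length is at most $L$. By (8),

$$\mathcal E(e)\le m\kappa^{-6}+2m\kappa\eta=m\kappa^{-6}+\frac{0.8}{m}.$$

With (11) this gives $d^2(e)\le1/m$. Since $L$ is polynomial in $m$, we have $1/m\le L^{-\epsilon}$ for a constant $\epsilon\in(0,1)$.

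*Unsatisfiable formulas.* Let $e$ be an error sequence other than $\pm D^t$, so that $\|e\|^2\ge2$. We claim that

$$\mathcal E(e)\ge\mathcal E(1)+\eta/2. \tag{12}$$

If $\|e\|^2>W$, then $\mathcal E(e)>2$ and (12) holds.

Otherwise we remove copies of $F$ greedily, in the spirit of the decoder for expander codes [16]. Start with $u=e$. Because $F=F^*$, the coefficient $[Fu]_x$ is the inner product of $u$ and $D^xF$. Whenever $|[Fu]_x|>0.6\kappa$, subtract $\pm D^xF$ from $u$, with the sign of this coefficient. Each step lowers $\|u\|^2$ by at least $1.2\kappa-\|F\|^2\ge0.1\kappa$. The process stops after at most $10W/\kappa=T$ steps, with

$$e=Fg+u,\qquad \|g\|_1\le T,\qquad \|u\|^2\le W,\qquad \|Fu\|_\infty\le0.6\kappa.$$

Lemma 4 shows that $u\ne0$. If $\|u\|^2=1$, then $Q(u)=Q(1)$. If $\|u\|^2=2$, Lemma 5 gives $Q(u)=2+o(1)$. If $\|u\|^2\ge3$, it gives $Q(u)\ge1.2-o(1)$. In every case $Q(u)\ge Q(1)$.

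Since $\sqrt Q$ is a seminorm, (8) yields

$$\sqrt{Q(e)}\ge\sqrt{Q(1)}-T\kappa^{-3}.$$

Hence $Q(e)\ge Q(1)-3T\kappa^{-3}\ge Q(1)-\eta/2$. Adding $\eta\|e\|^2\ge2\eta$ proves (12).

Finally, $\eta\ge2\kappa^{-1.01}$, so (11) and (12) give

$$d^2(e)\ge\frac{1-\kappa^{-2}}{1+\kappa^{-2}}\left(1+\frac\eta3\right)>1.\qquad∎$$

## IV. Hardness of BER evaluation

### A. Proof of Theorem 2

Apply Theorem 1 with $R=1$, and scale $h$ so that $h_0=1$. Then $b_j=-h_j$ is a stable rational filter.

The ratio $\|hye\|/\|he\|$ lies between $\min|y|>0$ and $\max|y|$. The square-root factors in (3) lie between a positive constant and $1$, and at most $(I+1)\|e\|^2$ of them differ from $1$. So there are constants $C_1,C_2>0$, depending only on $I$, $y$ and $\sigma$, such that

$$\exp\big(-C_2(c^2\|he\|^2+\|e\|^2)\big)\le\mathcal B(a,a-e)\le\exp\big(-C_1c^2\|he\|^2\big). \tag{13}$$

Fix an integer $C_3\ge2/C_1$, and let $c_0$ be a power of two with

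$$C_3L^2\le c_0^2\|h\|^2\le4C_3L^2.$$

Suppose that the formula is unsatisfiable and $c\ge c_0$. Every error sequence has $d^2(e)\ge1$. The bound $\max|h|^2\le L\min|h|^2$ also gives $d^2(e)\ge\|e\|^2/L$. Hence

$$C_1c^2\|he\|^2\ge2L^2d^2(e)\ge L^2+L\|e\|^2.$$

At most $j(L+I)^{j-1}$ clusters of size $j$ contain a given position. For large $L$, (4) and (13) give

$$P_U\le\exp(-L^2)\sum_{j\ge1}j(L+I)^{j-1}\exp(-Lj)\le\exp(-L^2).$$

Now suppose that the formula is satisfiable, and let $e$ be the sequence in part 2 of Theorem 1. It has $\|e\|^2\le L$. It can be shifted to start at any $t\in\{0,\dots,N-L\}$, which covers at least half of the block.

Fix such a $t$. The inputs $a$ for which $a-e$ is also binary have probability $2^{-\|e\|^2}$. The pairs $\{a,a-e\}$ are disjoint, and the two members of a pair differ in bit $t$. For any detector, the sum of their two error probabilities at $t$ is at least the integral of $\min(f_a,f_{a-e})$. By the Cauchy–Schwarz inequality, this integral is at least $\mathcal B(a,a-e)^2/2$. Averaging over $t$ gives

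$$P_b\ge\tfrac14\,2^{-L}\exp\big(-2C_2(c^2\|h\|^2L^{-\epsilon}+L)\big).$$

Put $\epsilon'=\epsilon/3$. If $c^2\le L^{\epsilon'}c_0^2$, the right side is $\exp(-O(L^{2-2\epsilon'}))$. For large $L$ this is at least $\exp(-L^{2-\epsilon'})$. ∎

### B. Consequences

Take $N=2L$ in Theorem 2. The two cases differ by a factor of at least $L^{\epsilon'}$ in $\ln(1/P_b)$ and in $\ln(1/P_U)$. They also differ by at least $10\epsilon'\log_{10}L$ dB in the SNR needed to reach the BER $\exp(-L^2)$. Unless P = NP, no polynomial-time method can approximate either logarithm within a factor $L^{\epsilon'/3}$, or the required SNR within a fixed number of decibels. This applies to every method, whether or not it uses a state diagram.

On channels with $\max|h|^2\le L\min|h|^2$, deciding whether $d_{\min}^2<1$ is NP-complete. Hardness follows from Theorem 1. For membership in NP, a sequence with $d^2(e)<1$ has $\|e\|^2<L$. Gaps longer than $L+1$ can be shortened without changing $d^2(e)$, so there is a witness of length $O(L^2)$.

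Finally, unless NP = coNP, there is no system of polynomial-length, efficiently checkable certificates for attaining the matched filter bound. Sufficient conditions such as that of [6] therefore cannot be completed to an efficiently checkable characterization.

## V. Conclusions and future work

We have shown that predicting the performance of ML sequence detection is NP-hard in the channel memory. The hardness is already present for binary signalling on a linear, time-invariant channel in white Gaussian noise. It persists under approximation and extends to the Gauss-Markov channels of Theorem 2.

The exponents $\epsilon$ and $\epsilon'$ produced by the proof are very small, and the hard instances are far longer than practical read channels. The results do not exclude reducing the base of the exponential size of the product trellis. They also leave open whether time $2^{\Omega(L)}$ is necessary.

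Theorem 2 does not cover targets with spectral nulls, or error rates as large as an inverse power of $L$. The second of these regimes is of particular practical interest.

## Appendix

### A. Proof of Lemma 3

Let $\Xi=\{l/\kappa:\ l\in\mathbb Z,\ |l|<\kappa^8\}$ and $\lambda_\xi=1-|\xi|\kappa^{-7}$. Consider the Fejér kernel

$$\psi(x)=\sum_{\xi\in\Xi}\lambda_\xi\exp(i\xi x)=\kappa^{-8}\,\frac{\sin^2(\kappa^7x/2)}{\sin^2(x/(2\kappa))}.$$

It satisfies

$$0\le\psi\le\sum_\xi\lambda_\xi=\kappa^8,\qquad x^2\psi(x)\le16\kappa^{-6}\quad\text{for }|x|\le2\kappa. \tag{14}$$

We first treat the monomials $D^{s_j}$ as independent variables. We then choose the $s_j$ one at a time, so that the largest Fourier coefficient of the error term hardly grows.

*Step 1: independent variables.* Let $\phi_\nu=\phi_\nu(\xi)$ be the $\nu$-th Fourier coefficient of $\exp(2i\xi\cos\omega)$. It equals $i^\nu J_\nu(2\xi)$, where $J_\nu$ is the Bessel function. We use the standard estimates [17, Ch. 9]

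$$|\phi_\nu|\le\frac{|\xi|^{|\nu|}}{|\nu|!},\quad \phi_0=1-\xi^2+O(\xi^4),\quad \phi_{\pm1}=i\xi+O(|\xi|^3),\quad \phi_{\pm2}=-\frac{\xi^2}2+O(\xi^4), \tag{15}$$

where the expansions are for $\xi\to0$.

By Parseval's identity and $\phi_\nu=\phi_{-\nu}$, we have $|\phi_\nu|\le1/\sqrt2$ for $\nu\ne0$. Also $|\phi_0|<1$ for $\xi\ne0$, and $\phi_0\to0$ as $|\xi|\to\infty$. So there is an absolute constant $\gamma>0$ with

$$\sup_\nu|\phi_\nu|\le1-\gamma\min(\xi^2,1). \tag{16}$$

Put $\xi_0=\kappa^{-1/2}\ln\kappa$. With variables $x_j$ on the unit circle, let $\mathbf F=B(D)+\sum_j(x_j+x_j^{-1})$, and define

$$E_\xi=\begin{cases}\exp(i\xi\mathbf F)-\phi_0^{\kappa/2}\left(1+i\xi\mathbf F-\frac{\xi^2}2(\mathbf F^2-\kappa)\right),&|\xi|\le\xi_0,\\[3pt] \exp(i\xi\mathbf F),&|\xi|>\xi_0.\end{cases}$$

The coefficient of $\prod_jx_j^{\nu_j}$ in $\exp(i\xi\mathbf F)$ is $\exp(i\xi B)\prod_j\phi_{\nu_j}$. The polynomial in large parentheses has the following coefficients, and no others.

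| Monomial | Coefficient |
|---|---|
| $1$ | $1+i\xi B-\xi^2B^2/2$ |
| $x_j^{\pm1}$ | $i\xi(1+i\xi B)$ |
| $x_j^{\pm2}$ | $-\xi^2/2$ |
| $x_j^{\pm1}x_l^{\pm1}$, $j<l$ | $-\xi^2$ |

Let $|\xi|\le\xi_0$. By (15) and $|B|\le\beta$, each entry differs from $\exp(i\xi B)\prod_j(\phi_{\nu_j}/\phi_0)$ by $O(\beta^3|\xi|^3)$, uniformly in $D$. For every other monomial, $\sum_j|\nu_j|\ge3$, and the product has modulus at most $(2|\xi|)^3$. For $|\xi|>\xi_0$ we use (16). Taking coefficients in all the variables, we get

$$\|E_\xi\|_\infty\le\begin{cases}O(\beta^3\xi_0^3)\,\phi_0^{\kappa/2},&|\xi|\le\xi_0,\\ \exp(-\frac\gamma2\ln^2\kappa),&|\xi|>\xi_0.\end{cases} \tag{17}$$

*Step 2: choice of the exponents.* Suppose that $x_l=D^{s_l}$ has been substituted for $l<j$, and put $F_j=B+\sum_{l<j}(D^{s_l}+D^{-s_l})$. We form a set $\Omega$ that contains the exponents of $1$, $F_j$ and $F_j^2$, and every $t$ such that

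$$\big|[\exp(i\xi F_j)]_t\big|\ge\kappa^{-20}\quad\text{for some }\xi\in\Xi.$$

The function $\exp(i\xi F_j)$ has a polynomially bounded derivative, so only polynomially bounded $t$ can qualify. For those $t$, compute the coefficients by Riemann sums to accuracy $\kappa^{-20}/4$, and keep $t$ if a computed modulus is at least $3\kappa^{-20}/4$. By Parseval's identity, each $\xi$ supplies at most $4\kappa^{40}$ values. Thus $\Omega$ is found in polynomial time, and $|\Omega|=O(\kappa^{48})$.

Choose $s_j\in[\Lambda,2\Lambda]$ so that part (a) holds for $s_1,\dots,s_j$ and

$$\nu s_j\notin\Omega-\Omega\quad\text{for }1\le\nu\le2\kappa^8. \tag{18}$$

Part (a) excludes $O(\kappa^7)$ values, and (18) excludes $O(\kappa^{104})$. Since $\Lambda=\kappa^{105}$, a search finds a valid choice.

Now substitute $x_j=D^{s_j}$ in $E_\xi$. Fix a monomial in the later variables, and let $E(t,\nu)$ be its coefficient at $D^tx_j^\nu$ before the substitution. Its new coefficient at $D^t$ is the absolutely convergent sum

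$$\sum_\nu E(t-\nu s_j,\nu).$$

The exponential part of $E(t,\nu)$ is $[\exp(i\xi F_j)]_t\,\phi_\nu$ times factors of modulus at most one. The polynomial part vanishes unless $t\in\Omega$ and $|\nu|\le2$.

Among the terms with $|\nu|\le\kappa^8$, condition (18) allows at most one with $t-\nu s_j\in\Omega$. Each of the others is smaller than $\kappa^{-20}$. The terms with $|\nu|>\kappa^8$ sum to at most $\kappa^{-20}$, by (15) and $|\xi|<\kappa^7$.

Hence one substitution increases $\|E_\xi\|_\infty$ by at most $3\kappa^{-12}$. After all $\kappa/2$ substitutions, (17) holds with $2\kappa^{-11}$ added to its right side.

*Step 3: summation.* With both sums over $\xi\in\Xi$ such that $|\xi|\le\xi_0$, define

$$Z=\sum\lambda_\xi\phi_0^{\kappa/2},\qquad v=\frac1Z\sum\lambda_\xi\phi_0^{\kappa/2}\xi^2,\qquad S=\frac{\psi(F)}Z.$$

In this range, $\lambda_\xi\phi_0^{\kappa/2}=(1+o(1))\exp(-\kappa\xi^2/2)$ uniformly. In the variable $\xi\sqrt\kappa$, the sums are Gaussian Riemann sums of mesh $\kappa^{-1/2}$ on $[-\ln\kappa,\ln\kappa]$. Therefore

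$$Z=(1+o(1))\sqrt{2\pi\kappa},\qquad v=(1+o(1))/\kappa.$$

In particular $Z\ge16$, and (14) gives (6).

The terms $i\xi F$ cancel between $\xi$ and $-\xi$. So the identity in (7) holds with $G=Z^{-1}\sum_{\xi\in\Xi}\lambda_\xi E_\xi$. Finally, since $\beta\le\kappa^{0.01}$,

$$\|G\|_\infty\le O(\beta^3\xi_0^3)+\kappa^8\left(\exp(-\tfrac\gamma2\ln^2\kappa)+2\kappa^{-11}\right)\le\kappa^{-1.4}.\qquad∎$$

### B. Proof of Lemma 6

The function $S+\eta$ is even and lies between $\kappa^{-2}$ and $2\kappa^8$. Its first three derivatives in $\omega$ are polynomially bounded, because $S=Z^{-1}\sum_\xi\lambda_\xi\exp(i\xi F)$ and the exponents of $F$ lie in $[-3\Lambda,3\Lambda]$. Hence the coefficients $\alpha_t=[\ln(S+\eta)]_t$ are real and satisfy $|\alpha_t|\le\kappa^{O(1)}|t|^{-3}$ for $t\ne0$.

Consider the minimum phase factor

$$\Phi(D)=\exp\Big(\frac{\alpha_0}2+\sum_{t\ge1}\alpha_tD^t\Big)=\sum_{t\ge0}\Phi_tD^t.$$

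It is analytic in the unit disc, and is continuous and nonzero on the closed disc. On the circle, $|\Phi|^2=S+\eta$. The maximum principle for $1/\Phi$ gives $|\Phi|\ge\kappa^{-1}$ on the closed disc.

The derivative of $\Phi$ on the circle is polynomially bounded. By the Cauchy–Schwarz inequality,

$$\sum_{t>L}|\Phi_t|\le L^{-1/2}\Big(\sum_tt^2\Phi_t^2\Big)^{1/2}\le\kappa^{O(1)}L^{-1/2}.$$

Take $L\ge7\Lambda$ to be a fixed power of $\kappa$ that makes this at most $\kappa^{-4}/2$. Put $M=4(L+1)\kappa^4$. For $0\le t\le L$, let $h_t$ be a nonzero multiple of $1/M$ within $2/M$ of $\Phi_t$.

Then $|h-\Phi|\le\kappa^{-4}\le\kappa^{-3}|\Phi|$ on the closed disc. So $h$ has no zero there, and (11) holds.

The series for $\ln\Phi$ can be truncated after polynomially many terms. All integrals involved have polynomially bounded Lipschitz constants and are needed only to inverse polynomial accuracy. Riemann sums therefore give $h$ in polynomial time. ∎
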